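# No Local Depth Compression: Separating Every Depth for Arbitrary Lipschitz Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to make a neural network shallower is to replace a few consecutive layers by fewer, wider ones. Burstein and Wilmes showed that replacing three layers by two can fail even on globally compressible networks. They conjectured the same for longer windows, noting that this would follow from depth separations which were open. We prove these separations at every depth in their model, where width is unlimited, weights are bounded in norm, and activations are arbitrary Lipschitz functions. For every $d$ and every norm budget, there is a $d$-layer network with two inputs and three neurons per layer which no $(d-1)$-layer network within the budget approximates noticeably better than the zero function, over the uniform distribution on a square. The conjecture follows in its strongest form: a network can compress losslessly to a single neuron while no proper window can be shortened by even one layer. We also deduce that superpositions of Lipschitz functions of one variable form a strict hierarchy in depth, whereas Kolmogorov's theorem collapses the continuous hierarchy at depth two.

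## 1 Introduction

The neurons within a layer can be evaluated simultaneously, but each layer must wait for the one before it. One would therefore like to trade depth for width after a network has been trained. Many practical methods attempt this locally, by merging neighboring layers [15].

Burstein and Wilmes [1] began the study of provable guarantees for such *depth compression*. Their networks may have any width and any 1-Lipschitz activations, and size is measured by the Frobenius norms of the weight matrices. They identified two obstacles. First, compression can be as hard as learning the input distribution, at least when the norms are not allowed to grow. Second, a globally compressible network may contain no three consecutive layers that can be replaced by two. They conjectured that the second obstacle persists for longer windows, such as five layers replaced by three, and described the depth separations that would prove it as a major open problem.

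Separations between one and two hidden layers are well understood, both for width [3,5] and for norm [12]. Telgarsky [16] separated widely different depths. The closest earlier result is due to Safran [14], who recently proved an exponential width separation between all consecutive depths of ReLU networks, using a distribution supported at exponential radius. The arguments of [14,16] use the fact that a neuron has few breakpoints. In the model of [1], the compressed network chooses its own activations, as in Kolmogorov–Arnold networks [10]. A single neuron can then store an arbitrarily long table, and there may be arbitrarily many neurons.

This freedom is substantial. If activations need only be continuous, two hidden layers represent every continuous function on a cube [9], and the first of the two layers can even be Lipschitz [6]. Entropy comparisons going back to Vitushkin [18] show that regularity of all the activations rules out such universal representations. They do not distinguish depths, however, since a fixed Lipschitz architecture has $\varepsilon$-entropy of order $1/\varepsilon$ whatever its depth.

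In this paper we separate every depth from the next for arbitrary Lipschitz activations and unlimited width. To our knowledge this is the first such hierarchy. The gap is unbounded: no function of the norm and depth of a network bounds the norm needed to remove one of its layers. We then prove the conjecture of Burstein and Wilmes for all window lengths at once, and show that their first obstacle survives an arbitrary increase in norm.

The hard network is a chain of shears of the plane, each driven by a random table at a much finer scale than the one before. The proof alternates between two steps.

- To predict a table, a network needs a neuron whose input follows the level sets of the table's address. Otherwise its activations would act as a locally decodable code of linear length. We rule this out with the sampling argument of Katz and Trevisan [7], a relative of cell sampling [11].
- To follow the level sets of the next address, a network must predict the table, whose entries are the slopes of those level sets. Here we use an elementary form of Córdoba's tube-overlap argument for the Kakeya problem [2].

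Each round costs the approximating network one layer.

## 2 Depth and Compression

We use the definitions of [1].

**Definition 1.** The class $\mathrm{NN}_{\Lambda,d}$ consists of the compositions $f=f_d\circ\cdots\circ f_1$ of layers $f_i(x)=\sigma_i(W_ix+b_i)$ of any finite widths, where $\|W_i\|_F\le\Lambda$ and $\sigma_i:\mathbb R\to\mathbb R$ is a 1-Lipschitz function acting on each coordinate. An *$(\varepsilon,\mathcal H)$-compression* of $f$ over a distribution $D$ is a map $g\in\mathcal H$ with $\mathbb E_{x\sim D}\|f(x)-g(x)\|^2\le\varepsilon$.

Our main result is the following.

**Theorem 1.** *Let $d\ge2$ and $\Lambda,\Lambda',\varepsilon>0$. There are a square $Q\subset\mathbb R^2$ and a real-valued $f\in\mathrm{NN}_{\Lambda,d}$, with piecewise linear activations and at most three neurons per layer, such that for $x$ uniform on $Q$,*

1. *$|f(x)|\le1$ always, and $|f(x)|=1$ with probability at least $1-\varepsilon$;*
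2. *every $g\in\mathrm{NN}_{\Lambda',d-1}$ satisfies $\mathbb E(f(x)-g(x))^2\ge1-\varepsilon$.*

The activations of $f$ are found by the probabilistic method. The square is very large, and both it and $f$ depend on $\Lambda'$. Some dependence is unavoidable, because on a fixed square two-layer networks of growing norm approximate every Lipschitz function. Large domains are also how [14] avoids the circuit-complexity barrier of Vardi and Shamir [17].

The *slice* $f^{[i:j]}=f_j\circ\cdots\circ f_i$ has $j-i+1$ layers, and is *proper* if $(i,j)\ne(1,d)$. A slice is compressed over the distribution that $D$ induces on its input. The conjecture of [1, Section 4] asks for globally compressible networks in which no slice of $t$ layers compresses to $s$ layers, with constant error and norm $\mathrm{poly}(\Lambda,d)$, for pairs $(s,t)$ beyond $(2,3)$. One network handles all pairs.

**Theorem 2.** *Let $d\ge3$ and $\Lambda,\Lambda'>0$. There are $f\in\mathrm{NN}_{\Lambda,d}$ and a compactly supported distribution $D$, on whose support $|f|\le1$, such that*

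1. *for all $1\le s<t<d$, no slice of $f$ with $t$ layers has a $(1/2,\mathrm{NN}_{\Lambda',s})$-compression;*
2. *$f$ has a lossless $(0,\mathrm{NN}_{\Lambda,1})$-compression over $D$.*

For the other obstacle, recall the statistical query model [8] in the form used in [1]. The algorithm is given $f$, but sees $D$ only through queries $\phi$ with values in $[0,1]$. Each query is answered by some $v$ with $|\sqrt v-\sqrt{\mathbb E_D\phi}|<\tau$. If the algorithm makes at most $q$ queries, its *total complexity* is $\max\{q,1/\tau\}$. The hard network in [1, Theorem 1] computes a linear function, so it compresses trivially once larger norms are allowed. The next theorem permits any norm.

**Theorem 3.** *Let $d\ge2$, $\Lambda\ge2$ and $\Lambda'>0$. There are $f\in\mathrm{NN}_{\Lambda,d}$ and a family $\mathcal D$ of distributions such that*

1. *$f$ has a $(0,\mathrm{NN}_{\Lambda,1})$-compression over each $D\in\mathcal D$;*
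2. *any statistical query algorithm that finds a $(1/2,\mathrm{NN}_{\Lambda',d-1})$-compression with probability at least $2/3$ for each $D\in\mathcal D$ has total complexity $\exp(\Omega(\Lambda^2))$.*

Finally, we give a statement that involves no norms. A *Lipschitz superposition of depth $0$* is an affine function on $\mathbb R^2$. One of *depth $\ell$* is a finite sum $\sum_j\sigma_j\circ v_j$, where each $\sigma_j:\mathbb R\to\mathbb R$ is Lipschitz and each $v_j$ has depth $\ell-1$.

**Theorem 4.** *For every $d\ge2$, some Lipschitz superposition of depth $d$ agrees on $[0,1]^2$ with no Lipschitz superposition of depth $d-1$.*

## 3 Lookups vs. Level Sets

We work with convex classes modeled on the tree-like spaces of E and Wojtowytsch [4]. Let $\mathcal G_{-1}=\emptyset$, and let $\mathcal G_0$ consist of the maps $x\mapsto w\cdot x$ on $\mathbb R^2$ with $\|w\|\le1$. For $\ell\geq 1$, let $\mathcal G_\ell$ consist of the finite convex combinations of functions $\sigma\circ v$, where $v\in\mathcal G_{\ell-1}$ and $\sigma$ is 1-Lipschitz with $\sigma(0)=0$.

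For $\ell\ge0$, the class $\mathcal G_\ell$ is convex and symmetric, and contains $\mathcal G_{\ell-1}$. Its members are 1-Lipschitz and vanish at the origin. Define the seminorm
$$\|g\|_\ell=\inf\{B>0: g-g(0)\in B\,\mathcal G_\ell\}.$$

**Proposition 1.**

1. *$\|\sigma\circ v\|_\ell\le\mathrm{Lip}(\sigma)\|v\|_{\ell-1}$. In particular, $\|g\|_\ell<\infty$ for every Lipschitz superposition $g$ of depth $\ell$.*
2. *For $r>0$ and $b\in\mathbb R^2$, the function $x\mapsto g(rx+b)$ has seminorm at most $r\|g\|_\ell$.*
3. *If $g:\mathbb R^2\to\mathbb R$ belongs to $\mathrm{NN}_{\Lambda,\ell}$, then $\|g\|_\ell\le\Lambda^\ell$.*

*Proof.* Suppose $v-v(0)=Bv'$ with $v'\in\mathcal G_{\ell-1}$, and $\sigma$ is $L$-Lipschitz. Then $\sigma\circ v-\sigma(v(0))=LB\,\hat\sigma\circ v'$, where $\hat\sigma(t)=(\sigma(v(0)+Bt)-\sigma(v(0)))/(LB)$ is 1-Lipschitz. This proves the first claim, and the second follows by induction. For the third, let $c_i$ be the Euclidean length of the vector of seminorms $\|\cdot\|_i$ of the neurons in layer $i$. Then $c_1\le\|W_1\|_F$, and $c_i\le\|W_i\|_Fc_{i-1}$ by Cauchy–Schwarz. ∎

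Fix $C\ge1$ for the rest of this section. An *$N$-walk* is a sequence $p=(p_1,\dots,p_n)$ in $\mathbb R^2$ with $\|p_r\|\le4C$ and $\|p_{r+1}-p_r\|\le4C/N$.

The first lemma deals with unlimited width. Along a typical walk, a network can be evaluated accurately from a bounded number of its activations and a small fraction of a bit per step. Logarithms are to base two.

**Lemma 1.** *For every $\ell\ge0$ and $0<\gamma<1$ there is an integer $K=K(\ell,\gamma,C)\ge1$, and for all $N\ge2$ and $n\le N^2$ there is a decoding rule, with the following property. Let $g\in\mathcal G_\ell$, and let $p$ be drawn from a finitely supported distribution on $N$-walks of length $n$. Then there are*

1. *at most $K$ lookups $(\sigma_k,v_k)$, not depending on $p$, where $v_k\in\mathcal G_{\ell-1}$ and $\sigma_k$ is 1-Lipschitz with $\sigma_k(0)=0$, and*
2. *a self-delimiting advice string for each walk, of expected length at most $\gamma n+K\log N$,*

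*such that the rule returns every $g(p_r)$ to within $\gamma/N$. Its input consists of $p$, the advice for $p$, and any functions $\tilde\sigma_k$ satisfying $|\tilde\sigma_k-\sigma_k|\le1/(KN)$ on the $1/N$-neighborhood of $\{v_k(p_1),\dots,v_k(p_n)\}$.*

*Proof.* We use induction on $\ell$. If $g(x)=w\cdot x$, there are no lookups, and the advice is $w$ rounded to within $\gamma/(4CN)$.

Let $\ell\ge1$. We apply Maurey's sampling argument [13] to the increments of $g$. Draw $m$ terms $\sigma_j\circ v_j$ independently from the convex combination defining $g$, and put
$$\psi=g-\frac1m\sum_{j=1}^m\sigma_j\circ v_j.$$
On a given step of a walk, the increment of a sampled term is at most $4C/N$ in absolute value, and its mean is the increment of $g$. The increment of $\psi$ therefore has expected absolute value at most $4C/(N\sqrt m)$. Fix a sample for which
$$\mathbb E_p\sum_{r<n}|\psi(p_{r+1})-\psi(p_r)|\le\frac{4Cn}{N\sqrt m}.$$

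We encode $\psi$ along the walk to accuracy $h=\gamma/(3N)$. A register starts at the multiple of $h$ nearest to $\psi(p_1)$. Whenever it differs from $\psi(p_r)$ by more than $h$, it is reset to the nearest multiple. Between consecutive settings $\psi$ moves by at least $h/2$, so the number $U$ of resets satisfies
$$\mathbb E\,U/n\le 24C/(\gamma\sqrt m).$$
Since $\psi$ moves by at most $8C/N$ per step, the jump at a reset takes one of at most $Z$ values, where $Z\ge1$ depends only on $C$ and $\gamma$.

Record the initial value and $U$ in fields of fixed length, followed by the times and sizes of the jumps. This is self-delimiting, and takes at most
$$U\log(eZn/U)+O(\log N)$$
bits, with the first term read as zero when $U=0$. The function $u\mapsto u\log(eZ/u)$ is concave and increasing on $[0,1]$, and tends to zero with $u$. By Jensen's inequality, we can choose $m=m(\gamma,C)$ so that the expected length is at most $\gamma n/2+O(\log N)$.

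Apply the inductive hypothesis to each $v_j$ with parameter $\gamma'=\gamma/(3m)$, and let $K'$ be the resulting constant. The lookups for $g$ are the $m$ pairs $(\sigma_j,v_j)$ together with the lookups of all the $v_j$. The advice is the concatenation of their advice with the encoding of $\psi$. Its expected length is at most $\gamma n/3+\gamma n/2+O(\log N)$. Take $K\ge\max\{3/\gamma,m(K'+1)\}$ large enough to absorb the last term.

The rule decodes each $v_j(p_r)$, applies $\tilde\sigma_j$, averages over $j$, and adds the register. The error is at most $\gamma'/N+1/(KN)+h\le\gamma/N$. ∎

We next measure how closely a function $V(y,t)$ follows the level sets of the coordinate $t$. Let $\kappa(r)=\max\{0,\min\{1,2-|r|\}\}$.

**Definition 2 (Alignment).** For $V$ continuous on $[0,1]^2$ and $\beta>0$, let
$$\mathrm{Al}_\beta(V)=\int_{\mathbb R}\ \max_{t\in[0,1]}\int_0^1\kappa\Big(\frac{V(y,t)-c}{\beta}\Big)\,dy\;dc.$$

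Alignment is nondecreasing in $\beta$. The function $V=t$ has alignment at least $1$, while $V=y$ and the constant functions have alignment $O(\beta)$.

We also need a general notion of predicting a table. A *chart* is a $C$-Lipschitz map $X:\mathbb R^2\to\mathbb R^2$ with $X(0)=0$. Let $P=[-1,2]\times[0,1]$, and let $\mathcal L$ be the set of $C$-Lipschitz real functions on $P$. Given $g\in\mathcal G_\ell$, a chart $X$, a point $y\in[0,1]$ and integers $0\le i<N$, define the *pattern* $H_{y,i}\in\mathcal L$ by
$$H_{y,i}(w,s)=N\,g\Big(X\Big(y+\frac wN,\frac{i+s}N\Big)\Big).$$

A *test* over a finite alphabet $A$ is a map $T:\mathcal L\times A\to\mathbb R$ which is continuous for the supremum norm on $\mathcal L$, is unchanged by adding constants to its first argument, and satisfies $\sum_{a\in A}T(H,a)=0$ for all $H$. By the Arzelà–Ascoli theorem, every test is bounded and uniformly continuous.

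The following lemma is the main technical step. It says that when no address is aligned with $t$, some table indexed by $t$ defeats every network at once.

**Lemma 2.** *For every $\ell\ge0$, test $T$ and $\varepsilon>0$, there is $\eta=\eta(\ell,C,T,\varepsilon)>0$ with the following property. Suppose a chart $X$ and a number $\beta>0$ satisfy $\mathrm{Al}_\beta(v\circ X)\le\eta$ for all $v\in\mathcal G_{\ell-1}$. Then for arbitrarily large $N$ there is a table $(a_0,\dots,a_{N-1})\in A^N$ such that*
$$\frac1N\sum_{i=0}^{N-1}\int_0^1T(H_{y,i},a_i)\,dy\le\varepsilon\qquad\text{for all }g\in\mathcal G_\ell.\tag{1}$$

*Proof.* We may assume $|T|\le1$, $\beta\le1$ and $\varepsilon<1$, and it suffices to prove (1) with $5\varepsilon$ in place of $\varepsilon$.

*Parameters.* By uniform continuity and the Lipschitz bound, there are a finite nonempty $\Gamma\subset P$ and $\gamma_0>0$ such that
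$$|T(H,a)-T(H',a)|\le\varepsilon\quad\text{whenever }H,H'\in\mathcal L\text{ differ by at most }4\gamma_0\text{ on }\Gamma.\tag{2}$$
Let $\gamma=\min\{\gamma_0,\varepsilon^4/(8|\Gamma|)\}$, take $K$ from Lemma 1, and set
$$\rho=\frac{\varepsilon^3}{864\,CK^2},\qquad M=\lceil2\rho^{-K}\rceil,\qquad\mu=\frac{\varepsilon}{2KM},\qquad\eta=\frac{\mu\varepsilon^3}{72K^2}.$$
None of these depends on $X$ or $\beta$. Let $J=\lceil2C/\beta\rceil$, and let $N$ be a large multiple of $J$. Implied constants below are independent of $N$, of $g$ and of the table.

*Forecasts.* A *forecast* is a set $S$ of at least $\varepsilon N/4$ indices, together with an element $\tilde H_i\in\mathcal L$ for each $i\in S$. It *succeeds* on a table if
$$\sum_{i\in S}T(\tilde H_i,a_i)\ge2\varepsilon|S|.$$
By Hoeffding's inequality, a fixed forecast succeeds on a uniformly random table with probability at most $e^{-\varepsilon^3N/2}$.

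We will describe a decoder from binary strings to forecasts which depends on neither $g$ nor the table. We will show that if the left side of (1) exceeds $5\varepsilon$ for some $g$, then some string of length at most $\varepsilon^3N/2$ decodes to a successful forecast. Since
$$2^{\varepsilon^3N/2+1}e^{-\varepsilon^3N/2}\to0,$$
a union bound then proves the lemma. So fix a table and such a $g$.

*Walks.* Divide the indices into consecutive blocks $I_0,\dots,I_{J-1}$ of length $N/J$. Let $\bar y$ denote $y$ rounded down to a multiple of $1/N^2$. To a pair $(j,y)$ associate the sequence of points
$$X\big(\bar y+w/N,\ (i+s)/N\big),\qquad i\in I_j,\ (w,s)\in\Gamma,$$
listed in order of increasing $i$. This is an $N$-walk of length $n=|\Gamma|N/J$. Apply Lemma 1 to $g$, with $(j,y)$ uniform, to obtain lookups $(\sigma_k,v_k)$ and advice strings.

Call $(j,y)$ *good* if the average of $T(H_{y,i},a_i)$ over $i\in I_j$ is at least $3\varepsilon$ and the advice has length at most $(\gamma n+K\log N)/\varepsilon$. The first condition has probability at least $2\varepsilon$. The second fails with probability at most $\varepsilon$, by Markov's inequality. Good pairs therefore have probability at least $\varepsilon$.

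Call a block $j$ *rich* if the set of $y$ for which $(j,y)$ is good has measure at least $\varepsilon/2$. At least $\varepsilon J/2$ blocks are rich.

*Pages.* A *bin* is an interval $[b\beta,(b+1)\beta)$, with $b\in\mathbb Z$, that meets $[-2C,2C]$. There are at most $6C/\beta$ bins. A *page* is a pair consisting of a lookup $k$ and a bin. For each $k$, the pair $(j,y)$ *requests* the page whose bin contains $v_k(X(y,j/J))$.

To *store* a page is to record $\sigma_k$, to accuracy $1/(KN)$, on the bin enlarged by $\beta$ at each end. This takes at most
$$9K\beta N+O(\log N)\tag{3}$$
bits. Indeed, sample $\sigma_k$ on a grid of spacing $1/(KN)$, round to multiples of that spacing, and spend three bits on each successive difference.

Every point $p_r$ of the walk of $(j,y)$ satisfies
$$|v_k(p_r)-v_k(X(y,j/J))|+1/N\le C(3/N+1/J)+1/N\le\beta$$
when $N$ is large. Hence, if all pages requested by $(j,y)$ are stored, they supply the functions $\tilde\sigma_k$ that Lemma 1 requires for this walk.

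Call a page *heavy* if, for some $j$, the set of $y$ requesting it has measure greater than $\mu$. Call it *light* otherwise. If a page of lookup $k$ is heavy, then the integrand of $\mathrm{Al}_\beta(v_k\circ X)$ exceeds $\mu$ at every $c$ in its bin. So there are at most $K\eta/(\mu\beta)$ heavy pages in total.

*Sampling.* Store all heavy pages, and store each light page independently with probability $\rho$. Say that a block $j$ is *served* if some good pair $(j,y)$ requests only stored pages.

In a rich block we can greedily choose $M$ good values of $y$ whose sets of requested light pages are pairwise disjoint. This is because the light pages of fewer than $M$ earlier choices exclude a set of measure at most $(M-1)K\mu<\varepsilon/2$. Each choice has all its pages stored with probability at least $\rho^K$, and these events are independent. A rich block is therefore unserved with probability at most $(1-\rho^K)^M\le e^{-2}$.

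By Markov's inequality, the probability that more than half of the rich blocks are unserved is at most $2e^{-2}<1/2$. The probability that more than $12CK\rho/\beta$ light pages are stored is at most $1/2$. Fix an outcome in which neither event occurs. At least $\varepsilon J/4$ blocks are then served.

*Encoding.* The string lists the stored pages with their contents. For each served block it also lists $j$, the value $\bar y$ for one good pair serving it, and the advice for that pair. By (3), the pages take at most
$$9K^2(\eta/\mu+12C\rho)N+O(\log N)=\varepsilon^3N/4+O(\log N)$$
bits. The rest takes at most
$$\gamma|\Gamma|N/\varepsilon+O(\log N)\le\varepsilon^3N/8+O(\log N)$$
bits. The total is less than $\varepsilon^3N/2$ for large $N$.

*Decoding.* The decoder lets $S$ be the union of the listed blocks, so that $|S|\ge\varepsilon N/4$. It reconstructs each listed walk from $(j,\bar y)$ and applies the rule of Lemma 1. For each $i\in S$, this gives $H_{\bar y,i}$ on $\Gamma$ to within $\gamma$, and hence $H_{y,i}$ on $\Gamma$ to within $\gamma+C/N\le2\gamma_0$.

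By a fixed rule, the decoder chooses $\tilde H_i\in\mathcal L$ within $2\gamma_0$ of the decoded values. Such a function exists, since $H_{y,i}$ is one. By (2) and the definition of a good pair, the resulting forecast succeeds. ∎

## 4 Deep vs. Shallow Superpositions

Let $\tau_1,\tau_2,\dots$ be 1-Lipschitz functions vanishing outside $[0,1]$. For $x=(x_0,x_1)$, define
$$u_0=x_0,\qquad u_1=x_1,\qquad u_{\ell+1}=u_{\ell-1}+\tau_\ell(u_\ell).\tag{4}$$
This is the recursion of a Feistel network, and $u_{\ell+1}$ is a Lipschitz superposition of depth $\ell$. The map $x\mapsto(u_\ell,u_{\ell+1})$ is an area-preserving bijection of the plane. Its inverse $X_\ell$ satisfies
$$X_0=\mathrm{id},\qquad X_{\ell+1}(t,z)=X_\ell\big(z-\tau_{\ell+1}(t),\,t\big).\tag{5}$$
Thus $X_\ell$ is a chart with $C=2^\ell$, whatever the functions $\tau_i$ are.

Let $\omega:[0,1]\to\mathbb R$ be the zigzag that interpolates linearly between
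$$\omega(0)=0,\qquad\omega(1/4)=1/4,\qquad\omega(3/4)=-1/4,\qquad\omega(1)=0.$$
If $s$ is uniform on $[0,1]$, then $\omega(s)$ is uniform on $[-1/4,1/4]$. For $H\in\mathcal L$ and $0<a\le1$, put
$$H^a(s,w)=H(w-a\,\omega(s),\,s),\qquad(s,w)\in[0,1]^2.$$
A single Lipschitz function cannot follow zigzags of many different slopes.

**Lemma 3.** *Let $q\ge1$ be an integer, $A=\{1/q,2/q,\dots,1\}$ and $\theta=1/(4q^3)$. For every $H\in\mathcal L$,*
$$\sum_{a\in A}\mathrm{Al}_\theta(H^a)\le23C.$$

*Proof.* Fix $c\in\mathbb R$. Let $m_a(c)$ be the integrand of $\mathrm{Al}_\theta(H^a)$ at $c$, and let $w_a\in[0,1]$ attain the maximum in it. Write $\zeta_a(s)=w_a-a\omega(s)$. Then $m_a(c)$ is at most the measure of
$$E_a=\{s\in[0,1]:|H(\zeta_a(s),s)-c|\le2\theta\}.$$

For $a'\ne a$, the condition $|\zeta_a(s)-\zeta_{a'}(s)|\le\theta$ confines $\omega(s)$ to an interval of length at most $2\theta q$. It therefore holds on a set of measure at most $4\theta q$. Remove all these sets from $E_a$ to obtain $E_a'$. Summed over $a$, the measure removed is at most $4\theta q^3=1$.

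The tubes $\{(\zeta_a(s)+r,s):s\in E'_a,\ 0\le r\le\theta\}$ are pairwise disjoint and have areas $\theta|E'_a|$. They all lie in
$$S_c=\{(w,s)\in P:|H(w,s)-c|\le(C+2)\theta\}.$$
Hence $\sum_am_a(c)\le|S_c|/\theta+1$.

Now integrate over $c$. By Fubini's theorem, $\int|S_c|\,dc=6(C+2)\theta$. Since $P$ has diameter less than $4$, all the $m_a$ vanish outside one interval of length $4C+1$. The sum in the lemma is therefore at most $6(C+2)+4C+1\le23C$. ∎

Alternating Lemmas 2 and 3 shows that $u_{\ell+1}$ cannot be followed at any smaller depth.

**Lemma 4.** *For every $\ell\ge0$ and $\eta>0$, there are $\beta>0$ and piecewise linear $\tau_1,\dots,\tau_\ell$ as above such that $\sum_i\|\tau_i\|_\infty\le\eta$ and*
$$\mathrm{Al}_\beta(v\circ X_\ell)\le\eta\qquad\text{for all }v\in\mathcal G_{\ell-1}.$$

*Proof.* The case $\ell=0$ is vacuous. Assume the statement for $\ell$ and all tolerances. We prove it for $\ell+1$ and a given $\eta$.

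Let $C=2^\ell$, choose an integer $q\ge92C/\eta$, and take $A$ and $\theta$ from Lemma 3. The map $T_0(H,a)=\mathrm{Al}_\theta(H^a)$ is continuous in $H$ and is unchanged by adding constants to $H$. Therefore
$$T(H,a)=T_0(H,a)-\frac1q\sum_{a'\in A}T_0(H,a')$$
is a test. Lemma 3 gives $0\le T_0\le23C$ and $T_0\le T+\eta/4$.

Let $\eta'$ be the constant of Lemma 2 for $\ell$, $C$, $T$ and error $\eta/4$. It does not depend on the chart, so we may now choose $\tau_1,\dots,\tau_\ell$ by the inductive hypothesis with tolerance $\min\{\eta',\eta/2\}$. Lemma 2, applied to $X_\ell$, gives $N\ge46C/\eta$ and a table such that
$$\frac1N\sum_i\int_0^1T_0(H_{y,i},a_i)\,dy\le\eta/2\qquad\text{for all }g\in\mathcal G_\ell.\tag{6}$$
Define
$$\tau_{\ell+1}\Big(\frac{i+s}N\Big)=\frac{a_i\,\omega(s)}N\qquad(0\le i<N,\ 0\le s\le1),$$
and extend it by zero. This function is 1-Lipschitz, and $\|\tau_{\ell+1}\|_\infty\le\eta/2$. Set $\beta=\theta/N$.

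Let $g\in\mathcal G_\ell$ and $V=g\circ X_{\ell+1}$. By (5),
$$V\Big(\frac{i+s}N,\ y+\frac wN\Big)=\frac1N\,H_{y,i}^{a_i}(s,w).$$
Split the range of $t$ into $N$ cells, bound the maximum of a sum by the sum of the maxima, and rescale $t$ and $c$. For every $y\in[0,1]$ this gives
$$\int_{\mathbb R}\ \max_{z\in[y,y+1/N]}\int_0^1\kappa\Big(\frac{V(t,z)-c}\beta\Big)\,dt\;dc\ \le\ \frac1{N^2}\sum_iT_0(H_{y,i},a_i).$$

For any $y_0\in[0,1/N]$, the intervals $[y,y+1/N]$ with $y=0$ and $y=y_0+j/N$, $0\le j<N$, cover $[0,1]$. Sum the last inequality over these intervals and average over $y_0$. Using (6), we obtain
$$\mathrm{Al}_\beta(V)\le\frac{23C}N+\frac1N\sum_i\int_0^1T_0(H_{y,i},a_i)\,dy\le\eta.\qquad∎$$

One more table turns this into a lower bound for approximation.

**Proposition 2.** *Let $d\ge2$, $B>0$ and $0<\varepsilon\le1/12$, and let $Q_0=[-\varepsilon,1+\varepsilon]^2$. There are $\alpha>0$ and piecewise linear $\tau_1,\dots,\tau_d$ as above, with $\sum_{i<d}\|\tau_i\|_\infty\le\varepsilon$, such that $F=\tau_d(u_d)$ has the following properties for $x$ uniform on $Q_0$:*

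1. *$|F|\le\alpha$, and $\Pr(|F(x)|=\alpha)\ge1-5\varepsilon$;*
2. *$\mathbb E(F(x)-g(x))^2\ge(1-6\varepsilon)\alpha^2$ whenever $\|g\|_{d-1}\le B$.*

*Proof.* Let $\bar\omega$ be $\omega$ clipped to $[-\varepsilon/4,\varepsilon/4]$. It has mean zero, and $|\bar\omega|=\varepsilon/4$ on a set of measure $1-\varepsilon$. Hence
$$T(H,a)=a\int_0^1\bar\omega(s)H(0,s)\,ds$$
is a test over $A=\{-1,1\}$.

Let $\eta$ be the constant of Lemma 2 for $\ell=d-1$, $C=2^{d-1}$, this test, and error $\varepsilon'=\varepsilon^3/(64B)$. Choose $\tau_1,\dots,\tau_{d-1}$ by Lemma 4 with tolerance $\min\{\eta,\varepsilon\}$. Lemma 2, applied to $X_{d-1}$, gives $N$ and a table. Put
$$\tau_d\Big(\frac{i+s}N\Big)=\frac{a_i\,\bar\omega(s)}N,\qquad\alpha=\frac{\varepsilon}{4N}.$$

Let $\Omega=X_{d-1}([0,1]^2)$, a set of area $1$. By (4), each $u_\ell$ with $\ell\le d$ is within $\varepsilon$ of $x_0$ or of $x_1$, according to the parity of $\ell$. Thus $\Omega\subseteq Q_0$. Since $F(X_{d-1}(y,t))=\tau_d(t)$, we have $\int_\Omega F=0$, and $|F|=\alpha$ on a subset of $\Omega$ of area $1-\varepsilon$.

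If $\|g\|_{d-1}\le B$, then $g=g(0)+2Bg'$ for some $g'\in\mathcal G_{d-1}$. In terms of the patterns of $g'$,
$$\int_\Omega Fg=2B\int_\Omega Fg'=\frac{2B}{N^3}\sum_i\int_0^1T(H_{y,i},a_i)\,dy\le\frac{2B\varepsilon'}{N^2}=\frac{\varepsilon\alpha^2}2.$$
Therefore
$$\int_\Omega(F-g)^2\ge\int_\Omega F^2-2\int_\Omega Fg\ge(1-2\varepsilon)\alpha^2.$$
Both claims follow, because $1/|Q_0|=(1+2\varepsilon)^{-2}\ge1-4\varepsilon$. ∎

*Proof (of Theorem 1).* We may assume $\varepsilon\le1/2$. Let $r=3/\Lambda$, and apply Proposition 2 with error $\varepsilon/6$ and $B=r^d(\Lambda')^{d-1}$.

The function $F$ is computed in $d$ layers: layer $\ell<d$ outputs $(u_{\ell-1},u_\ell,\tau_\ell(u_\ell))$, and layer $d$ outputs $\tau_d(u_d)$. The weight matrices have entries in $\{0,1\}$ and Frobenius norm at most $\sqrt5$. Each neuron applies either the identity or $\tau_\ell$.

Put $R_\ell=r^{d-\ell}/\alpha$. Multiply the input by $R_0$, divide every weight matrix by $r$, and replace each activation $\sigma$ in layer $\ell$ by $R_\ell\,\sigma(\cdot/R_\ell)$. The output of layer $\ell$ is then multiplied by $R_\ell$. The activations are still 1-Lipschitz, and the weight matrices have norm at most $\Lambda$.

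Definition 1 requires a common activation within each layer. On $Q=R_0Q_0$, the inputs to the neurons range over bounded intervals. Add biases that move these intervals far apart, use the appropriately translated activation on each, and interpolate linearly across the gaps. If the gaps are long enough, this gives a single 1-Lipschitz piecewise linear activation.

We obtain $f\in\mathrm{NN}_{\Lambda,d}$ with $f(R_0x)=F(x)/\alpha$ for $x\in Q_0$. If $g\in\mathrm{NN}_{\Lambda',d-1}$, then by Proposition 1 the function $x\mapsto\alpha g(R_0x)$ has seminorm at most $\alpha R_0(\Lambda')^{d-1}=B$. Both claims now follow from Proposition 2. ∎

*Proof (of Theorem 4).* For each integer $m\ge1$, let $\tau^{(m)}_\ell$ and $F^{(m)}$ be given by Proposition 2 with $B=m$ and $\varepsilon=1/12$. On $Q_0$, the corresponding functions $u^{(m)}_0,\dots,u^{(m)}_d$ take values in $[-1,2]$.

Choose affine maps $\varphi_m(t)=r_mt+b_m$, with $r_m>0$, that send $[-1,2]$ onto pairwise disjoint subintervals of $[0,1]$. Define
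$$\tau_\ell=\sum_{m\ge1}r_m\,\tau_\ell^{(m)}\circ\varphi_m^{-1}.$$
The summands are 1-Lipschitz and are supported on disjoint intervals, so $\tau_\ell$ is 1-Lipschitz. The function $F=\tau_d(u_d)$ defined by (4) is a Lipschitz superposition of depth $d$.

Write $\Phi_m(x)=(\varphi_m(x_0),\varphi_m(x_1))$. By induction, $u_\ell\circ\Phi_m=\varphi_m\circ u_\ell^{(m)}$ on $Q_0$ for $\ell\le d$. Hence $F\circ\Phi_m=r_mF^{(m)}$ there.

Suppose a Lipschitz superposition $g$ of depth $d-1$ agrees with $F$ on $[0,1]^2$. Then $(g\circ\Phi_m)/r_m$ agrees with $F^{(m)}$ on $Q_0$. By Proposition 1, its seminorm is at most $\|g\|_{d-1}<\infty$. For $m\ge\|g\|_{d-1}$, this contradicts Proposition 2. ∎

## 5 Existence vs. Discovery of Compressions

The remaining theorems follow from Theorem 1. In each case the distribution offers a shortcut to the output, as in [1, Section 3], which the restricted algorithm cannot find.

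*Proof (of Theorem 2).* Let $\lambda=\min\{\Lambda,1\}/2$ and $\Lambda''=\max\{\Lambda',1\}$. Theorem 1 gives $F\in\mathrm{NN}_{\lambda,d}$ and a square $Q$ on which every member of $\mathrm{NN}_{\Lambda'',d-1}$ has mean-squared error at least $3/4$ against $F$. The same holds for fewer than $d-1$ layers, by padding with identity layers.

The network $f$ has input $(x,x',b)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$ and ignores $b$. Its first $d-1$ layers run two copies of $F$ side by side, one on $x$ and one on $x'$. Its last layer completes the first copy and discards the second. All its weight matrices have norm at most $\min\{\Lambda,1\}$.

Under $D$, the points $x$ and $x'$ are independent and uniform on $Q$, and $b=F(x)/\Lambda$. Then $f=\Lambda b$ on the support of $D$, which proves the second claim.

Suppose $g\in\mathrm{NN}_{\Lambda',s}$ approximates a proper slice $f^{[i:j]}$ with error at most $1/2$, where $s\le j-i$. Let $h=g\circ f^{[1:i-1]}$, or $h=g$ if $i=1$. Then $h$ has at most $j-1$ layers, and approximates $f^{[1:j]}$ over $D$ with error at most $1/2$.

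First suppose $j<d$. Fix a value of $x$, and hence of $b$, for which the error over $x'$ is at most $1/2$. Absorb these fixed inputs into the biases of $h$. Keep only the outputs of $h$ belonging to the second copy, and feed them to $F^{[j+1:d]}$, which is 1-Lipschitz. The result approximates $F(x')$ with error at most $1/2$, using at most $d-1$ layers of norm at most $\Lambda''$. This is a contradiction.

Now suppose $j=d$. Then $i\ge2$, so $h$ does not depend on $b$. Fix a value of $x'$ for which the error over $x$ is at most $1/2$. Then $h$ approximates $F(x)$ with at most $d-1$ layers of norm at most $\Lambda''$, which is again a contradiction. ∎

*Proof (of Theorem 3).* Take $f$ and $Q$ from Theorem 1 with $\varepsilon=1/20$, and let $\nu$ be uniform on $\{x\in Q:|f(x)|=1\}$. Every $g\in\mathrm{NN}_{\Lambda',d-1}$ with values in $[-1,1]$ satisfies
$$\mathbb E_\nu(f-g)^2\ge1-\varepsilon-4\varepsilon=3/4.\tag{7}$$

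Let $n=\lfloor\Lambda^2\rfloor$, and give $f$ further inputs $z\in\mathbb R^n$, which it ignores. Under $D_0$, let $x\sim\nu$ and let $z$ be independent and uniform on $\{\pm1\}^n$. For nonempty $S\subseteq\{1,\dots,n\}$, write $\chi_S(z)=\prod_{i\in S}z_i$, and let $D_S$ have density $1+f(x)\chi_S(z)$ with respect to $D_0$. The distributions $D_S$ form the family $\mathcal D$.

On the support of $D_S$ we have $f(x)=\chi_S(z)$. On $\{\pm1\}^n$, this parity is a 1-Lipschitz function of $\sum_{i\in S}z_i$. It is therefore computed by one neuron whose weight vector has norm $\sqrt{|S|}\le\Lambda$. This proves the first claim.

The second claim is the usual argument for parities [8]. For any query $\phi$, the difference $\mathbb E_{D_S}\phi-\mathbb E_{D_0}\phi$ is a Fourier coefficient of $z\mapsto\mathbb E_{x\sim\nu}f(x)\phi(x,z)$. By Parseval's identity,
$$\sum_{S\ne\emptyset}\big(\mathbb E_{D_S}\phi-\mathbb E_{D_0}\phi\big)^2\le1.\tag{8}$$
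Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, the answer $\mathbb E_{D_0}\phi$ is legal for all but at most $\tau^{-4}$ sets $S$. Let the oracle give this answer whenever it is legal.

Fix the algorithm's random bits, and consider the run in which every answer is $\mathbb E_{D_0}\phi$. This is the actual run for all but at most $q\tau^{-4}$ sets $S$. Suppose it outputs $g\in\mathrm{NN}_{\Lambda',d-1}$. Clipping the last activation of $g$ to $[-1,1]$ keeps $g$ in the class and does not increase its error, so assume $|g|\le1$.

Let $\phi=(f-g)^2/4$. Applying (7) for each fixed $z$ gives $\mathbb E_{D_0}\phi\ge3/16$, whereas success over $D_S$ requires $\mathbb E_{D_S}\phi\le1/8$. By (8), this holds for at most $256$ sets $S$. Averaging over the random bits gives
$$q\tau^{-4}+256\ge\tfrac23(2^n-1).$$
Hence $\max\{q,1/\tau\}\ge\exp(\Omega(\Lambda^2))$. ∎

## 6 Outlook

Theorem 1 shows that the norm, width and depth of a network do not by themselves bound the cost of removing a layer, even with two inputs. A positive guarantee must also involve something else, such as the radius of the data or a restriction on the activations. Theorem 2 shows that a method which shortens one window at a time can stall unless its window is the whole network.

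Two questions remain. The first is quantitative: our proof gives a square whose side grows extremely quickly with $\Lambda'$, and we do not know whether polynomial growth suffices for fixed $d$. The second is whether the random tables can be replaced by a familiar activation, such as a sinusoid at each scale, while the approximating network remains free to choose its own.
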